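# Global stabilization of the gait of a bipedal robot with an inertial disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** Novaes, Pereira da Silva and Rouchon proved that a periodic gait of a planar biped with an inertial disc can be made exponentially stable in some neighborhood of the nominal step. We prove a global version. In their model, with an ideal pivot and unlimited torques, we construct a smooth static feedback under which the robot converges to the gait, disc position apart, from every velocity, every disc speed and every posture inside a set called a corridor. The corridor can always be chosen to miss only a null subset of the connected region of postures containing the step. Under a geometric condition it misses nothing. If the center of mass passes over the stance foot during the nominal step, then for any prescribed $\lambda>0$ the Poincaré map can be made to satisfy $|\mathcal P(y)|\le\lambda\min(1,|y|)$ for all forward impacts followed by lift-off in the corridor. We also impose strict limits on torques, body speeds and ground friction, leaving the disc speed free. If the gait meets these limits, a smooth static feedback recovers it, within the limits, from every state on the reference geometry from which forward walking along that geometry can be continued forever.

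**Keywords:** Nonlinear control, Walking, Robots, Hybrid model, Global stability

## 1. Introduction

A biped with point feet has no actuator at the ground, so only gravity changes its angular momentum about the stance foot during a swing. A feedback for such a robot must regulate this momentum indirectly. It must also bring the swing foot down in a state from which another step can start.

The method of virtual constraints (Westervelt et al., 2007) ties the shape of the robot to a phase variable and studies a Poincaré map. Its stability theorems for the full model are local. So are the extensions of Morris and Grizzle (2009) and Ames et al. (2014), and the deadbeat laws of Burden et al. (2015). Parts of a basin of attraction can be certified numerically (Manchester et al., 2011), and deadbeat stepping is available for linear reduced models (Xiong and Ames, 2022).

An inertial disc makes every other link controllable, at the price of momentum stored in the disc. The idea is due to Kieffer and Bale (1993) and was developed by Spong et al. (2000) and Rouchon and Sira-Ramirez (2003). Brown and Schmiedeler (2016) use a disc for gait transitions and disturbance rejection. Asano et al. (2026) construct gaits with periodic disc speed, without claiming asymptotic stability of the disc dynamics.

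The closest result is that of Novaes et al. (2014), who regulate the momentum by varying the speed along the step. They prove that the Poincaré map is regular and contracting in some neighborhood of its fixed point. Their simulations suggest a large basin, but the theorem gives no size for it. We keep their way of regulating the momentum and remove the locality. We know of no earlier global result for the full hybrid model of this class of robots.

Section 2 recalls the model. Section 3 introduces corridors and the control law. The law combines known devices: backstepping (Krstić et al., 1995), saturation (Teel, 1992), superlinear damping (Polyakov, 2012), and gains that blow up at a boundary, as in funnel control (Ilchmann et al., 2002).

Section 4 proves the global theorem, for unlimited torques and an ideal pivot.

Section 5 adds torque, speed and friction limits, and attains the largest possible basin for forward walking on the reference geometry. It uses the convexity of these limits in the squared path speed, known from time-optimal path tracking (Verscheure et al., 2009). Chevallereau et al. (2004) studied convergence along a fixed path for a robot without a disc. Zaytsev et al. (2018) observed in simple walking models that viability and controllability nearly coincide.

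## 2. Dynamic Model

We use the model of Novaes et al. (2014). The robot has $N\ge3$ rigid links and $N-1$ actuated revolute joints. One link is a balanced disc of inertia $J>0$. The coordinates are the disc angle $q_d$, the other relative angles $q_r$, and one absolute angle $q_N$. We call $\xi=(q_r,q_N)$ the *posture* and $(\xi,\dot\xi)$ the *body state*. Smooth means $C^\infty$.

The absolute angle of the disc is $\vartheta=q_d+a^T\xi$, where $a$ is constant and $a_N=1$. In single support,

$$J\ddot\vartheta=u_d,\qquad D_0(\xi)\ddot\xi+C_0(\xi,\dot\xi)\dot\xi+G_0(\xi)=(u_r,0)^T-a\,u_d .\tag{1}$$

Here $D_0,C_0,G_0$ belong to the robot whose disc is replaced by a point mass. Since $a_N=1$, the right side of the second equation is an invertible function of $u=(u_d,u_r)$. Thus $\ddot\xi$ is a free input, and the torque that produces it does not depend on the disc speed. In particular, the invertibility of the decoupling matrix, assumed by Novaes et al., always holds.

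The angular momentum $\sigma$ about the stance foot satisfies

$$\dot\sigma=k(\xi).$$

Up to sign, $k$ is the weight times the horizontal offset of the center of mass from that foot. It is smooth and bounded. We discard $q_d$ and take $x=(\xi,\dot\xi,\sigma)$ as the state. For a given body state, $\sigma$ and the disc speed determine each other.

Postures range over an open set $\mathcal Q\subset\mathbb R^{N-1}$. Let $p_2$ be a smooth function with $0$ as a regular value, for instance the height of the swing foot. Impacts occur on $\mathcal S=\{p_2=0,\ \dot p_2<0\}$. They leave $\dot\vartheta$ unchanged, so the impact map $\Delta$ has the form

$$\xi^+=\Delta_q\xi^-,\qquad \dot\xi^+=A(\xi^-)\dot\xi^-,\qquad \sigma^+=\sigma^-+l(\xi^-)\dot\xi^- .\tag{2}$$

The relabeling $\Delta_q$ preserves $\{p_2=0\}$, and $A$ and $l$ are smooth.

## 3. Design of the control

### 3.1 The nominal step

Fix a smooth periodic gait $\bar x(t)=(\bar\xi(t),\dot{\bar\xi}(t),S(t))$, $0\le t\le T$, with $\Delta\bar x(T)=\bar x(0)$ and nonzero step length. Along it, $\dot q_N>0$. The function $p_2$ is positive for $0<t<T$ and vanishes transversally at both ends. These are the gaits designed by Novaes et al.

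Put $k_0(t)=k(\bar\xi(t))=S'(t)$. The offset of the center of mass changes by one step length at the impact, so $k_0\not\equiv0$. The function $k_0$ takes both signs exactly when the center of mass passes from one side of the stance foot to the other.

Let $\mathcal M$ be the connected component of $\{\xi\in\mathcal Q:p_2\ge0\}$ that contains the step. It is a manifold with boundary.

### 3.2 Coordinates along the step

A *corridor* is a relatively open set $\mathcal C\subset\mathcal M$ together with a diffeomorphism

$$(h,\theta):\mathcal C\to\mathbb R^{N-2}\times[0,T]$$

that sends $\bar\xi(t)$ to $(0,t)$. In a corridor, $p_2=0$ exactly when $\theta\in\{0,T\}$.

**Proposition 1.**

(a) *There is always a corridor whose complement in $\mathcal M$ has measure zero.*

(b) *Let $p_2$ be the height of the swing foot above flat ground. Let $\mathcal Q=\mathcal Q_r\times\mathbb R$, where $\mathcal Q_r$ is diffeomorphic to $\mathbb R^{N-2}$ and contains no shape in which the feet coincide. If the line joining the feet turns with nonzero angular speed throughout the nominal step, then $\mathcal M$ itself is a corridor.*

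*Proof.* (a) Choose a collar of $\partial\mathcal M$ in which the path $\bar\xi$ is a collar line near each end. Form the double of $\mathcal M$, with its reflection $\iota$. The path doubles to a smooth embedded circle. Adding a complete Riemannian metric to its pullback by $\iota$ gives a complete invariant metric.

We use a classical fact about a compact submanifold of a complete connected Riemannian manifold (see Itoh and Tanaka, 2001). Its cut locus is closed and null. The normal exponential map is a diffeomorphism onto the complement of the cut locus from the open, fiberwise star-shaped set $\mathcal U$ of normal vectors shorter than their cut distance.

This diffeomorphism commutes with $\iota$. The normal vectors fixed by $\iota$ are exactly those based at the two ends of the path, so these two fibers form the preimage of $\partial\mathcal M$. The rest of $\mathcal U$ has two components, one mapped into each open half of the double. Hence the part of $\mathcal U$ over the path is mapped onto $\mathcal M$ minus the cut locus. Trivializing the normal bundle identifies this part with a relatively open set $\mathcal U'\subset\mathbb R^{N-2}\times[0,T]$ whose slices are star-shaped about $h=0$.

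It remains to stretch $\mathcal U'$ to the whole strip. Take a smooth proper function $H\ge0$ on $\mathcal U'$ that vanishes near the axis $h=0$. Put $Y_0=h\cdot\partial_h$ and $Y=Y_0/(1+(Y_0H)^2)$. Since $|YH|\le1/2$, the flow $\varphi_t$ of $Y$ is complete. The map $(h,\theta)\mapsto\varphi_t(e^{-t}h,\theta)$ is independent of $t$ for large $t$. It defines an injective local diffeomorphism from the strip into $\mathcal U'$ that fixes the axis. It is onto because every backward orbit of $Y$ runs along its ray to the axis.

(b) The angle of the line joining the feet is $\phi=\pm q_N+\phi_0(q_r)$, and $p_2$ is a positive multiple of $\sin\phi$. In the coordinates $(q_r,\phi)$ we therefore have $\mathcal M=\mathcal Q_r\times[0,\pi]$. Let $\theta$ be the time at which the nominal step has angle $\phi$. Put $h=\Xi(q_r)-\Xi(\bar q_r(\theta))$, where $\Xi:\mathcal Q_r\to\mathbb R^{N-2}$ is a diffeomorphism. ∎

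Fix any corridor. The input is now $v=(v_h,v_\theta)=(\ddot h,\ddot\theta)$. The errors are

$$z=(h,\dot h,\dot\theta-1),\qquad b=\sigma-S(\theta),\qquad y=(z,b).$$

The reference geometry of Novaes et al. is $\mathcal W=\{h=0,\ \dot h=0\}$.

### 3.3 The control law

Choose compact intervals $I_+,I_-\subset(0,T)$ of a common length $\ell>0$ such that $\pm k_0\ge c>0$ on $I_\pm$. If $k_0$ does not take both signs, only one interval is chosen. Choose a smooth $s:[0,T]\to[-1,1]$ and $t_1>0$ with

$$k_0s\ge0,\qquad s=\pm1\ \text{on } I_\pm,\qquad s=0\ \text{outside }[4t_1,T-4t_1].$$

Let $\omega(r)=e^{-1/r}$ for $r>0$ and $\omega(r)=0$ otherwise. For $\rho\ge0$ define

$$B(\rho,r)=\frac{\rho}{\rho^2+\omega(r)} .$$

This function is nonnegative and smooth wherever $\rho>0$ or $r>0$. It equals $1/\rho$ when $r\le0$, and it vanishes when $\rho=0<r$.

The law has a gain $\kappa\ge3$ and an amplitude $\epsilon\in[0,1]$. With $\delta=\kappa^{-2}$, set

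$$
\begin{aligned}
K_h&=\kappa(1+|h|^2)\big[1+B(T-\theta,\,1-|h|^2/\delta^2)\big],\\
F&=\big(-K_hh,\ \ 1+\epsilon s(\theta)\tanh\kappa b\big),\\
e&=(e_h,e_\theta)=(\dot h,\dot\theta)-F,\\
K_e&=\kappa(1+|e|^2)\big[1+B(\theta,\dot\theta)+B(T-\theta,\,1-|e|^2/\delta^2)\big],\\
v&=\dot F-K_ee .
\end{aligned}\tag{3}
$$

The desired velocity $F$ depends only on $(\xi,\sigma)$. Its derivative $\dot F=\partial_\xi F\,\dot\xi+\partial_\sigma F\,k$ is therefore a function of the state, and (3) is a static feedback. The term in $\tanh\kappa b$ is a saturated form of the momentum correction of Novaes et al.

The law is smooth on

$$\mathcal D=\{0<\theta<T\}\cup\{\theta=0,\ \dot\theta>0\}\cup\mathcal E,\qquad \mathcal E=\{\theta=T,\ |h|<\delta,\ |e|<\delta\}.$$

Membership in $\mathcal D$ depends only on the body state, because $s$ vanishes near $T$. The closed loop is

$$
\begin{aligned}
\dot e&=-K_ee,& \dot h&=-K_hh+e_h,\\
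\dot\theta&=1+\epsilon s\tanh\kappa b+e_\theta,\qquad& \dot b&=-\epsilon k_0s\tanh\kappa b+d,
\end{aligned}\tag{4}
$$

where $d=k(h,\theta)-k_0(\theta)-k_0(\theta)e_\theta$. The nominal step is a solution.

Below, $C$ denotes constants independent of $\kappa$, $\epsilon$ and the initial state. Since $k$ is smooth and bounded,

$$|d|\le C(|h|+|e|).\tag{5}$$

### 3.4 Poincaré map

Let $\mathcal S_{\mathcal P}$ be the set of all states with $\theta=T$ and $\dot\theta>0$ that $\Delta$ maps to a lift-off state of the corridor, that is, to a state with $\theta=0$ and $\dot\theta>0$. We use $y$ as a coordinate on $\mathcal S_{\mathcal P}$. This set does not depend on the gains, and it imposes no condition on $b$.

By (2), both $z^+$ and $b^+-b^-$ are smooth functions of $z^-$ alone that vanish at $0$. So there is $r_0>0$ such that every state with $\theta=T$ and $|z^-|\le r_0$ lies in $\mathcal S_{\mathcal P}$ and satisfies

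$$|z^+|+|b^+-b^-|\le C|z^-|.\tag{6}$$

Consequently, on all of $\mathcal S_{\mathcal P}$,

$$\min(1,|z^+|)\le C\min(1,|z^-|),\qquad \min(1,|y^+|)\le C\min(1,|y^-|).\tag{7}$$

The Poincaré map $\mathcal P=(\mathcal P_z,\mathcal P_b)$ applies $\Delta$ and then follows (4) to the next impact.

## 4. Global stability of the nominal step

Stability and convergence are understood in the orbital sense, with the disc position ignored.

**Theorem 2.** *Fix a corridor and $\lambda\in(0,1)$. There is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$ and $\epsilon\in(0,1]$, the law (3) has the following properties.*

(i) *$\mathcal P$ is defined and smooth on all of $\mathcal S_{\mathcal P}$, maps it into itself, and satisfies $|\mathcal P_z(y)|\le\lambda\min(1,|z|)$.*

(ii) *The gait is locally exponentially stable, and every solution starting in $\mathcal D$ or $\mathcal S_{\mathcal P}$ converges to it.*

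(iii) *If the initial body state ranges over a compact set of body states of $\mathcal D$, the torques are bounded for all time by a constant independent of the initial disc speed.*

(iv) *If $\epsilon=1$, then $|\mathcal P(y)|\le\lambda|y|$ near $y=0$. If moreover $k_0$ takes both signs, then*

$$|\mathcal P(y)|\le\lambda\min(1,|y|)\qquad\text{for all }y\in\mathcal S_{\mathcal P}.$$

**Corollary 3.** *For a suitable corridor, the robot converges to the gait from almost every posture in $\mathcal M$, with any velocity and any disc speed. Under the hypotheses of Proposition 1(b), it converges from every state with posture in the interior of $\mathcal M$. If $\epsilon=1$ and $k_0$ takes both signs, the error before the $j$-th impact satisfies $|y_j|\le\lambda^{j-1}$ for all $j\ge2$, uniformly in these initial states.*

The corollary follows at once from the theorem and Proposition 1. For the theorem we need two lemmas. The first shows that the foot always lands in $\mathcal E$.

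**Lemma 4.** *Let $\kappa\ge3$ and $\epsilon\in[0,1]$. Every solution starting in $\mathcal D\setminus\mathcal E$ reaches $\mathcal E$ at a finite time $t^*$, with $0<\theta<T$ on $(0,t^*)$. The time and the state of arrival depend smoothly on the initial state.*

*Proof.* Let $(0,t^*)$ be the maximal interval on which the solution exists with $0<\theta<T$. Put

$$\Lambda=\arctan|h|+\arctan|e|\le\pi .$$

By (4), almost everywhere,

$$\dot\Lambda\le-\kappa|h|+|e|-\kappa|e|\le-\tfrac\kappa2(|h|+|e|)\le-\tfrac\kappa2\Lambda .$$

Therefore

$$\Lambda(t)\le e^{-\kappa t/2}\Lambda(0),\qquad\int_t^{t^*}(|h|+|e|)\le\frac{2\Lambda(t)}{\kappa}.\tag{8}$$

Since $\frac{d}{dt}|b|\le|d|$, (5) and (8) show that $b$ is bounded. So $1+\epsilon s\tanh\kappa b\ge c_0$ for some $c_0>0$. This gives $T\ge\theta(t)\ge c_0t-2\pi/\kappa$, and $t^*$ is finite.

The variables $(e,h,\theta,b)$ have limits at $t^*$. Indeed, $e$ has a fixed direction and nonincreasing norm. The variation of constants formula, with $K_h\ge0$ and $e_h$ integrable, shows that $h$ converges. Finally, $\dot\theta$ and $\dot b$ are bounded. By maximality, $\theta$ tends to $0$ or to $T$. In either case $\dot\theta=1+e_\theta$ near $t^*$.

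We use the following observation three times:

$$\text{if }\rho,f>0\text{ and }\dot f/f\le-|\dot\rho|/\rho,\text{ then }\rho/f\text{ is nondecreasing.}\tag{9}$$

In that situation $\rho$ cannot tend to $0$ while $f$ is bounded away from $0$.

Suppose $\theta\to0$. The component $e_\theta$ keeps its sign and does not grow in modulus, so $\dot\theta$, once positive near $t^*$, would stay positive. Hence $\dot\theta\le0$ near $t^*$. There $|e|\ge1$ and $K_e\ge\kappa(1+|e|^2)/\theta\ge|\dot\theta|/\theta$. This contradicts (9) with $\rho=\theta$ and $f=|e|$. Thus $\theta\to T$.

If $|e|\ge\delta$ up to $t^*$, then $K_e\ge|\dot\theta|/(T-\theta)$ near $t^*$, which again contradicts (9). So $|e|<\delta$ on a final interval, and the limit of $|e|$ is less than $\delta$. On a final interval we also have $|\dot\theta|\le2$.

If $|h|\ge\delta$ throughout that interval, then

$$\frac{d}{dt}\log|h|\le-\kappa-\frac{\kappa}{T-\theta}+1\le-\frac{|\dot\theta|}{T-\theta},$$

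contradicting (9) once more. So $|h|<\delta$ at some time in it. Whenever $|h|\ge\delta/2$ there, we have $\frac{d}{dt}|h|\le-\kappa\delta/2+\delta<0$. Hence the limit of $|h|$ is less than $\delta$ as well.

The function $F$ is continuous at the limit point, so the state converges to a point of $\mathcal E$. There the law is smooth and $\dot\theta>1-\delta>0$. The implicit function theorem gives the smooth dependence. ∎

On $\mathcal E$ we have $F=(-\kappa(1+|h|^2)h,\,1)$, and hence

$$|z|\le(1+2\kappa)|h|+|e|\le3/\kappa .\tag{10}$$

From now on $\kappa$ is large, so that $3/\kappa\le r_0$ and $\mathcal E\subset\mathcal S_{\mathcal P}$. The letter $I$ denotes either of the chosen intervals, and $1_I$ stands for $1_I(\theta(t))$.

**Lemma 5.** *Consider a step from any lift-off state $(z^+,b^+)$ to its landing state $(z^-,b^-)$. Put $\nu=\min(1,|z^+|)$. For large $\kappa$, uniformly in the initial state and in $\epsilon$, we have $\theta<4t_1$ on $[0,t_1]$ and*

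$$\int_0^{t^*}|d|\le C\nu,\qquad |z^-|+\int_{t_1}^{t^*}(|d|+|e|)\le\eta\nu,\qquad\int_{t_1}^{t^*}1_I\ge\frac\ell4,\tag{11}$$

*where $\eta=C\kappa^2e^{-\kappa t_1/2}$.*

*Proof.* By (4) and (8), $\theta(t)\le2t+2\pi/\kappa$. This is less than $4t_1$ on $[0,t_1]$ when $\kappa>\pi/t_1$. In particular $t^*>t_1$.

At lift-off, $e=(\dot h+K_hh,\ \dot\theta-1)$ and $K_h\le\kappa(1+|h|^2)(1+1/T)$. Together with $\Lambda\le\pi$, this gives $\Lambda(0)\le C\kappa\nu$. The two bounds on integrals of $|d|$ and $|e|$ now follow from (5) and (8).

On $\mathcal E$ we have $|h|+|e|\le2\Lambda$. So (10) gives $|z^-|\le6\kappa\Lambda(t^*)\le C\kappa^2e^{-\kappa t_1/2}\nu$.

Finally, $\theta$ crosses $I$ after time $t_1$, so

$$\ell=\int_{t_1}^{t^*}1_I\,\dot\theta\,dt\le2\int_{t_1}^{t^*}1_I\,dt+\eta .\tag{12}$$

For large $\kappa$ we have $\eta\le\ell/2$, which gives the last bound. ∎

*Proof of Theorem 2.* (i) Lemma 4 and the inclusion $\mathcal E\subset\mathcal S_{\mathcal P}$ show that $\mathcal P$ is a smooth self-map of $\mathcal S_{\mathcal P}$. By (7) and (11), $|\mathcal P_z(y)|\le C\eta\min(1,|z|)$, and $\eta\to0$ as $\kappa\to\infty$.

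(ii) Every solution makes infinitely many steps, and each complete step lasts more than $t_1$. By (i), the body errors before the impacts decay geometrically. By (6) and (11), the jumps of $b$ are summable and $\int_0^\infty|d|<\infty$. Between impacts,

$$\frac{d}{dt}|b|\le-\epsilon c\,1_I\tanh\kappa|b|+|d| .\tag{13}$$

Thus $|b|$ has a limit and $\int_0^\infty1_I\tanh\kappa|b|\,dt<\infty$. Each complete step spends time at least $\ell/4$ in $I$, so the limit is zero. Hence $y_j\to0$, and continuous dependence gives convergence to the gait.

By (i), $\mathcal P_z(0,b)=0$. So $D\mathcal P(0)$ is block triangular, and its $z$-block has norm at most $\lambda$. If a step starts with $z=0$, then $h=e=0$ throughout, and

$$\frac{db}{d\theta}=-\frac{\epsilon k_0s\tanh\kappa b}{1+\epsilon s\tanh\kappa b}.$$

The remaining eigenvalue is therefore $\exp(-\epsilon\kappa\int_0^Tk_0s)<1$. A gait with a transversal impact and a smooth closed loop near it is locally exponentially stable when all eigenvalues of $D\mathcal P(0)$ lie in the open unit disc (Westervelt et al., 2007, Chapter 4). This proves (ii).

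(iii) The input (3) is a smooth function of the body state and of $\tanh\kappa b\in[-1,1]$. By (1), it suffices to confine the body state to a compact set of body states of $\mathcal D$.

By (10), the body states just after impacts lie in such a set. Add it to the given compact set and call the union $\mathcal K$. In a step starting over $\mathcal K$, the norms $|e|$ and $|h|$ are bounded independently of $b$, since $|e|$ does not increase and $|h|\le|h(0)|+2\pi/\kappa$. So, while $4t_1\le\theta\le T-4t_1$, the body state stays in a fixed compact set $\mathcal K'$.

Outside this range of $\theta$, the body follows the closed loop with $\epsilon=0$, which does not involve $b$. Each such portion starts in $\mathcal K\cup\mathcal K'$. By Lemma 4 and continuous dependence, the solutions of that closed loop from $\mathcal K\cup\mathcal K'$, followed up to landing, fill a compact set of body states of $\mathcal D$.

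(iv) Let $\epsilon=1$ and put $\bar\nu=\min(1,|y^+|)\ge\nu$. In view of (7) and (11), it suffices to prove that $|b^-|/\bar\nu$ tends to $0$ uniformly as $\kappa\to\infty$ on the set in question. The case $\bar\nu=0$ is the nominal step.

For the local statement, (11) and (13) give $|b|\le C|y^+|$ throughout the step. If $|y^+|\le1/(C\kappa)$, then $\tanh\kappa|b|\ge\kappa|b|/2$. Integrating (13) from $t_1$ gives

$$|b^-|\le(Ce^{-\kappa c\ell/8}+\eta)\,|y^+| .$$

For the global statement, fix $\gamma>0$. If $|b|\le\gamma\bar\nu$ at some time in $[t_1,t^*]$, then (11) and (13) give $|b^-|\le(\gamma+\eta)\bar\nu$.

Otherwise $|b|>\gamma\bar\nu$ on $[t_1,t^*]$, and $b$ has a fixed sign there. Take $I=I_-$ if $b>0$, and $I=I_+$ if $b<0$. Put $r=\kappa|b|$. On $I$ we have $\dot\theta=1-\tanh r+e_\theta$, so the equality in (12) yields

$$\int_{t_1}^{t^*}1_I(1-\tanh r)\,dt\ge\ell-\eta\ge\ell/2 .$$

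By (13),

$$\frac{d}{dt}\log(1-e^{-2r})=(\coth r-1)\,\dot r\le-\kappa c\,1_I(1-\tanh r)+\kappa|d|\coth r .$$

Since $\coth r\le1+1/r$, we have $\kappa\coth r\le\kappa+1/(\gamma\bar\nu)$. The integral of the last term is therefore at most $\eta(\kappa+1/\gamma)$, which is at most $1$ for large $\kappa$. Also,

$$1-e^{-2r(t_1)}\le\min(1,2r(t_1))\le C\kappa\bar\nu .$$

Integration gives

$$1-e^{-2r(t^*)}\le C\kappa e^{-\kappa c\ell/2}\,\bar\nu .$$

For large $\kappa$ the right side is at most $1/2$, and then $r(t^*)\le1-e^{-2r(t^*)}$. So $|b^-|\le Ce^{-\kappa c\ell/2}\bar\nu$. As $\gamma$ was arbitrary, (iv) follows. ∎

In the last case of the proof, the robot almost stops in a posture where gravity unloads the disc. This is how one step removes an arbitrarily large momentum error with bounded torque. The contraction is per step, and that step may be long, since $\dot\sigma$ is bounded.

Two restrictions in these results cannot simply be dropped.

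First, the global estimate in (iv) needs some sign condition. If $k$ has one sign on the whole corridor, then $\sigma$ is monotone during every swing in it, and the image of $\mathcal P$ is unbounded for any control.

Second, some postures must be excluded when $\mathcal M$ is not contractible, if the first landing is to be near the nominal posture. Suppose that a locally Lipschitz static feedback takes every state $(\xi,0,0)$ with $\xi$ in the interior of $\mathcal M$ to a transversal first landing in a fixed contractible subset of $\mathcal M$. The landing time is continuous, so the motions make the inclusion of the interior into $\mathcal M$ null-homotopic. That inclusion is a homotopy equivalence, so $\mathcal M$ is contractible. This is an analogue of the obstruction of Bhat and Bernstein (2000).

## 5. Walking with limited torque and friction

Far from the gait, the law (3) may demand large torques and ground forces. We now impose

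$$|u_i|<u_i^{\max},\qquad|\dot\xi|<V^{\max},\qquad|R_t|<\mu_fR_n,\tag{14}$$

where $(R_t,R_n)$ is the ground reaction. The impact impulse must lie in the same open cone. We assume that the nominal gait satisfies these limits. The disc speed is not limited.

A motion in $\mathcal W$ is *admissible* if it starts with $\theta<T$, keeps $\dot\theta>0$, and has a piecewise continuous input whose one-sided values all satisfy the limits. A state is *viable* if it is visited by an admissible motion with infinitely many steps. That motion need not converge, and its disc speed may diverge.

**Theorem 6.** *There is a smooth static feedback, defined on an open set containing all viable states, with the following properties. It leaves $\mathcal W$ invariant and makes the gait locally exponentially stable. The set of initial states from which the robot converges to the gait without violating the limits is open and contains every viable state.*

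By the definition of viability, no control that keeps the robot walking forward in $\mathcal W$ has a larger basin in $\mathcal W$. The nominal body motion is viable with any disc speed. So every disc speed can be unloaded, however small the margins in (14) are.

*Proof.* *Step 1: convexity.* On $\mathcal W$ put $w=\dot\theta^2-1$, so that $w'=dw/d\theta=2v_\theta$. We have

$$\dot\xi=\bar\xi'(\theta)\,\dot\theta,\qquad\ddot\xi=\bar\xi'(\theta)\,w'/2+\bar\xi''(\theta)\,(1+w).$$

The torques, the ground reaction and $|\dot\xi|^2$ are therefore affine in $(w,w')$ and independent of $b$. Together with $w>-1$, the limits read $(w,w')\in U(\theta)$. Each $U(\theta)$ is convex, and $\{(\theta,w,w'):(w,w')\in U(\theta)\}$ is relatively open in $[0,T]\times\mathbb R^2$.

The speed limit gives a bound $|w|\le L$. Since the gait satisfies the limits, there is $\mu>0$ such that every $U(\theta)$ contains the square $\{|w|<\mu,\ |w'|<\mu\}$. By (2), an impact in $\mathcal W$ preserves $\mathcal W$ and $w$. Its impulse is a positive multiple of the nominal one, so it lies in the cone.

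Let $\theta$ keep increasing from one step to the next. Admissible motions with infinitely many steps then correspond to continuous, piecewise $C^1$ functions $w(\theta)$ on a half-line that satisfy the limits. Call these *profiles*. Let $\mathcal V\subset[0,T]\times\mathbb R$ be the set of points they visit. The viable states are the states of $\mathcal W$ with $\dot\theta>0$ and $(\theta,w)\in\mathcal V$, with $b$ arbitrary.

*Step 2: every profile can be made to decay.* Given a profile and a phase $\theta_0$, replace $w$ for $\theta\ge\theta_0$ by $\tilde w=\rho w$, where $\rho=e^{-\gamma(\theta-\theta_0)}$. For $\theta>\theta_0$,

$$(\tilde w,\tilde w')=\rho\,(w,w')+(1-\rho)\Big(0,\,-\frac{\gamma\rho w}{1-\rho}\Big),\qquad\Big|\frac{\gamma\rho w}{1-\rho}\Big|\le\frac{L}{\theta-\theta_0}.$$

For $\theta-\theta_0>L/\mu$ this is a convex combination of points of $U(\theta)$. On the remaining compact interval, the limits hold for small $\gamma>0$ by openness. So $\tilde w$ is a profile, and it tends to zero.

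It follows that $\mathcal V$ is relatively open. Indeed, take the finite part of a decaying profile from a given point until it enters $\{|w|<\mu/2\}$. It can be extended slightly backward if the point has $\theta>0$, shifted slightly in $w$, and then continued as a constant. Also, each slice of $\mathcal V$ is an interval containing $0$, since a profile multiplied by a constant in $[0,1]$ is a profile.

*Step 3: the law near $w=0$.* Fix $\kappa$ as in Theorem 2 and write $v^\epsilon$ for the law (3). On $\mathcal W$ we have $v^\epsilon_h=0$ and $v^0_\theta=-K_e(\dot\theta-1)$.

Choose $0<r<\mu/2$ so small that the forward states of $\mathcal W$ with $|w|\le r$ lie in $\mathcal D$ and satisfy $|2v^0_\theta|<\mu$. The law depends on $b$ only through $\tanh\kappa b\in[-1,1]$. By compactness we can fix $\epsilon>0$ such that, on these states and uniformly in $b$,

$$|2v^\epsilon_\theta|<\mu\ \text{ for }|w|\le r,\qquad w\,v^\epsilon_\theta<0\ \text{ for }r/2\le|w|\le r .\tag{15}$$

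*Step 4: barriers.* Exhaust $\mathcal V$ by compact sets $\mathcal K_j$, each contained in the relative interior of the next, whose slices are intervals containing $0$. Start with $\mathcal K_0=\{|w|\le r\}$ and $\mathcal K_1=\{|w|\le2r\}$.

Let $j\ge1$ and $p\in\mathcal K_{j+1}\setminus\operatorname{int}\mathcal K_j$. By Step 2, there is a decaying profile that passes over a whole neighborhood of $p$, strictly farther from the axis $w=0$ and on the same side. Stop it when it first meets $\mathcal K_{j-1}$. If an impact takes it there, stop it just before that impact. Call the resulting arc a *barrier*.

Finitely many of these neighborhoods cover $\mathcal K_{j+1}\setminus\operatorname{int}\mathcal K_j$, and we keep only their barriers. Each barrier consists of finitely many compact $C^1$ pieces in $\mathcal V\cap\{|w|\ge r\}$. Those chosen for the index $j$ avoid $\operatorname{int}\mathcal K_{j-1}$, so the family of all pieces is locally finite in $\mathcal V$.

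At a point $(\theta,w)\in\mathcal V$, consider the numbers $\alpha$ such that:

- $(w,\alpha)\in U(\theta)$;
- $w(\alpha-\beta)<0$ for the slope $\beta$ of every piece through the point;
- $w\alpha<0$ if $r/2\le|w|\le2r$.

These numbers form a convex set, and it is nonempty. If only the first condition applies, this follows from the definition of $\mathcal V$. Otherwise, for $w>0$, take the least of the finitely many slopes involved, counting $0$ when the third condition applies. This slope is allowed by $U(\theta)$, and so is a slightly smaller one. The case $w<0$ is symmetric.

A number that works at one point also works nearby, by openness and local finiteness. A partition of unity therefore gives a smooth function $\alpha(\theta,w)$ on $\mathcal V$ satisfying all three conditions.

*Step 5: the feedback.* Let $\zeta(w)\in[0,1]$ be smooth, equal to $1$ for $|w|\le r/2$ and to $0$ for $|w|\ge r$. Define

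$$v=\zeta(w)\,v^\epsilon+(1-\zeta(w))\,\big(0,\ \alpha(\theta,w)/2\big).$$

This is smooth on the open set of states with $\dot\theta>0$ and $(\theta,w)\in\mathcal V$ that lie in $\mathcal D$ whenever $|w|\le r$. It leaves $\mathcal W$ invariant. On $\mathcal W$ it satisfies the limits, by (15) and convexity.

Consider a solution in $\mathcal W$ that starts in $\mathcal K_{j+1}\setminus\mathcal K_j$, with $j\ge1$. It starts strictly between the axis and a barrier. It cannot touch the barrier, because $\zeta=0$ there and $\alpha$ points strictly inward. The closed region between the axis and the barrier is a compact subset of $\mathcal V$, so the solution continues and $\theta$ advances. It either reaches $\mathcal K_1$ or passes the end of the barrier. In the second case it is in $\mathcal K_{j-1}$, after the impact if there is one. By induction, it reaches $\mathcal K_1$.

In $\mathcal K_1$, (15) and the third condition on $\alpha$ make $|w|$ decrease at a uniform rate until $|w|\le r/2$, and this inequality then persists. From that time the feedback equals (3), and Theorem 2(ii) gives convergence to the gait.

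The feedback also equals (3) in a full neighborhood of the gait, so the gait is locally exponentially stable. The limits are strict and all impacts are transversal. Continuous dependence then shows that convergence within the limits is an open property of the initial state. ∎

## 6. Conclusions

With an ideal pivot and unlimited torques, a periodic gait of a biped with an inertial disc can be stabilized by a smooth static feedback from every velocity, every disc speed and almost every posture of the region containing the step. When the center of mass passes over the stance foot, the error can be made uniformly small by the second impact. Under torque, body speed and friction limits, every state from which the robot can keep walking forward along the reference geometry is recovered.

The constrained result is optimal only among forward motions on that geometry. We have not determined the largest constrained basin away from it, nor treated a hard bound on the disc speed.
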